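\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\res}[1]{{\downarrow}_{#1}}
\newcommand{\scc}{\mathrm{scc}}

\title{Local Reference Independence in Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak reference independence asks that an agent can keep its conclusions when arguments are added to a debate, unless one of the added arguments can be accepted. Kampik and Nieves showed that, of the semantics they examined, only naive and CF2 semantics satisfy this principle, and only naive semantics satisfies weak rational monotony. We strengthen their result for finite frameworks. We construct a universally defined, naive-based and directional semantics under which an extension can always be updated so that every change lies downstream of an accepted new attacker of that extension. This property implies weak reference independence, weak cautious monotony and weak rational monotony. The semantics coincides with stable (preferred) semantics on every hereditary class of frameworks on which any weakly reference independent semantics does, in particular on all frameworks without odd cycles. It violates weak reinstatement, and we prove that this cannot be avoided. We also give a necessary and sufficient condition for the recursion behind CF2, applied to a universally defined base semantics, to yield weak reference independence. Finally, for grounded, ideal, preferred and stable semantics, we characterize by forbidden subgraphs the largest class of normal expansions that guarantees the principle and is closed under deleting arguments and attacks.
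\end{abstract}

\section{Introduction}
An agent that uses abstract argumentation~\cite{dung} to make decisions commits to an extension of an argumentation framework, and must decide again when further arguments arrive. Kampik and Nieves~\cite{kn} asked whether such decisions are consistent in the sense of microeconomic theory. Their \emph{weak reference independence} principle requires that, after a normal expansion, either the previous extension is still available or some extension contains a new argument. They proved that naive and CF2 semantics satisfy the principle, whereas Dung's semantics and several others do not.

Two examples show what this result leaves open. First, suppose that one of the added arguments is isolated. CF2 semantics accepts it, and the principle is then satisfied whatever happens to the agent's earlier conclusions. Second, suppose that the agent faces the cycle $a\to b\to c\to a$ and commits to the CF2 extension $\{b\}$. An adviser adds an argument $d$ that attacks $c$. The only CF2 extension is now $\{a,d\}$, so the agent must retract $b$, although no new argument attacks $b$. The principles of \emph{weak cautious monotony} and \emph{weak rational monotony} forbid this. However, the only semantics in~\cite{kn} that satisfies weak rational monotony is naive semantics, which disregards the direction of attacks. Kampik and Nieves therefore suggest that this principle is too strict to be of use.

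We show that all three principles can be satisfied together, in a stronger form, by a directional semantics that agrees with stable and preferred semantics on the largest possible hereditary classes. (A class is \emph{hereditary} if it is closed under deleting arguments.) All frameworks are finite. The contributions are the following.
\begin{enumerate}
\item We introduce \emph{local reference independence}, which implies the three principles above, and construct a family of universally defined, naive-based and directional semantics that satisfy it (Theorem~\ref{thm:main}).
\item One member $\rho$ of the family leaves arguments undecided only on odd cycles. If any weakly reference independent semantics coincides with stable or with preferred semantics on a hereditary class, then so does $\rho$ (Theorem~\ref{thm:optimal}). The price is weak reinstatement, which no universally defined, conflict-free semantics can combine with weak reference independence and weak cautious monotony (Proposition~\ref{prop:price}).
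\item For every universally defined base semantics, the recursion that defines CF2 yields weak reference independence iff it does so for expansions to strongly connected frameworks (Theorem~\ref{thm:scc}). The result of~\cite{kn} on CF2 follows, as does its analogue for SCF2~\cite{scf2}.
\item For grounded, ideal, preferred and stable semantics, we determine exactly which normal expansions satisfy weak reference independence and continue to do so when arguments and attacks are deleted (Theorem~\ref{thm:cycles}). For the first three, this replaces the sufficient condition of~\cite{kn}. For preferred and stable semantics, only odd cycles matter.
\end{enumerate}
Table~\ref{tab} compares $\rho$ with established semantics.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Preferred & Naive & CF2 & SCF2 & $\rho$\\
\hline
Weak reference independence & No & Yes & Yes & Yes & Yes\\
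Weak cautious monotony & Yes & Yes & No & No & Yes\\
Local reference independence & No & Yes & No & No & Yes\\
Directionality & Yes & No & Yes & Yes & Yes\\
Equals stable without odd cycles & Yes & No & No & Yes & Yes\\
Equals stable on rational frameworks & Yes & No & No & No & Yes\\
\hline
\end{tabular}
\caption{Comparison of semantics. Rational frameworks are introduced in Definition~\ref{def:rational}.}
\label{tab}
\end{table}

Section~\ref{sec:background} fixes the notation and Section~\ref{sec:principle} states the principles. Section~\ref{sec:semantics} constructs the semantics, and Section~\ref{sec:scc} treats SCC-recursion. Section~\ref{sec:cycles} analyzes the role of cycles. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} lists open questions.

\section{Theoretical Background}\label{sec:background}

\subsection{Abstract Argumentation}
An \emph{argumentation framework} is a pair $AF=(AR,Attacks)$ with $AR$ finite, possibly empty, and $Attacks\subseteq AR\times AR$. For $S\subseteq AR$, let $S^+$ be the set of arguments attacked by $S$. The \emph{range} of $S$ is $S\cup S^+$, and the arguments outside the range are \emph{undecided} by $S$. The \emph{restriction} $AF\res{S}$ is the subgraph induced by $S$. The \emph{reduct} $AF^S$ is the restriction to the arguments undecided by $S$~\cite{bbu}.

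Paths and cycles are directed and repeat no argument, whereas walks may do so. A self-attack is an odd cycle. Paths may have length zero, so every argument is reachable from itself. We abbreviate \emph{strongly connected component} by SCC. In a \emph{topological order} of the SCCs, no SCC attacks an earlier one. A set is \emph{unattacked} if no argument outside it attacks it.

\begin{definition}[Extensions~\cite{dung,dmt}]
A set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, and it \emph{defends} $a$ if all attackers of $a$ are in $S^+$. A conflict-free set is \emph{naive} if it is maximal conflict-free, \emph{stable} if its range is $AR$, \emph{admissible} if it defends its members, and \emph{complete} if it consists of exactly the arguments it defends. The \emph{preferred} extensions are the maximal admissible sets. The \emph{grounded} extension is the least complete extension. The \emph{ideal} extension is the greatest complete extension contained in all preferred extensions.
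\end{definition}

A \emph{semantics} $\sigma$ assigns to each framework a set $\sigma(AF)\subseteq 2^{AR}$, and assigns $\{\emptyset\}$ to the empty framework. It is \emph{universally defined} if $\sigma(AF)$ is never empty, and \emph{naive-based} (\emph{conflict-free}) if all its extensions are naive (conflict-free). Following~\cite{bg}, it is \emph{directional} if $\sigma(AF\res{U})=\{E\cap U\mid E\in\sigma(AF)\}$ for all unattacked $U$, and it satisfies \emph{weak reinstatement} if every extension contains the grounded extension.

We use the following standard facts.
\begin{description}
\item[(F1)] Every closed walk of odd length contains an odd cycle. A strongly connected framework without odd cycles is either a single unattacked argument, or it is bipartite and both sides are stable. In both cases, each argument belongs to a stable extension.
\item[(F2)] A framework without odd cycles has a stable extension~\cite{richardson}.
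\item[(F3)] If $A$ is admissible in $AF$ and $B$ is admissible (stable) in $AF^A$, then $A\cup B$ is admissible (stable) in $AF$~\cite{bbu}.
\item[(F4)] An acyclic framework has exactly one complete extension, which is stable~\cite{dung}. Complete, grounded and ideal semantics are directional~\cite{bg}.
\end{description}

For sets of arguments $T$ and $E$, we write $[T]_E=T\setminus(E\setminus T)^+$. These are the arguments of $T$ that $E$ does not attack from outside $T$.

\begin{definition}[SCC-Recursion~\cite{bgg,scf2}]
Let $\beta$ be a semantics. If $AF$ has at most one SCC, then $\scc(\beta)(AF)=\beta(AF)$. Otherwise, a set $E\subseteq AR$ belongs to $\scc(\beta)(AF)$ iff $E\cap S\in\scc(\beta)(AF\res{[S]_E})$ for every SCC $S$. CF2 semantics is $\scc(\beta)$ with naive semantics as $\beta$.
\end{definition}

\subsection{Argumentation Expansions}
\begin{definition}[Normal Expansion~\cite{bb}]
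$AF'=(AR',Attacks')$ is a \emph{normal expansion} of $AF=(AR,Attacks)$, written $AF\preceq_N AF'$, if $AR\subseteq AR'$ and $AF=AF'\res{AR}$.
\end{definition}
The arguments in $AR$ are \emph{old}, and those in $AR'\setminus AR$ are \emph{new}. The \emph{old part} of a subgraph of $AF'$ is its restriction to its old arguments.

\section{A Local Principle of Reference Independence}\label{sec:principle}
Let us recall the three principles of Kampik and Nieves.

\begin{definition}[Weak Principles~\cite{kn}]
A semantics $\sigma$ satisfies the following principles for $AF\preceq_N AF'$ if the stated condition holds for every $E\in\sigma(AF)$.
\begin{itemize}
\item \textbf{Weak reference independence (WRI):} some $E'\in\sigma(AF')$ equals $E$ or contains a new argument.
\item \textbf{Weak cautious monotony (WCM):} if no new argument attacks $E$, then some $E'\in\sigma(AF')$ contains $E$.
\item \textbf{Weak rational monotony (WRM):} some $E'\in\sigma(AF')$ contains $E$ or contains a new argument that attacks $E$.
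\end{itemize}
A principle holds \emph{on} a hereditary class if it holds for all $AF\preceq_N AF'$ with $AF'$ in the class. When no class is named, we mean the class of all frameworks.
\end{definition}

Under WRI and WRM, one accepted new argument can excuse changes anywhere in the framework. The next principle asks for a cause of each change.

\begin{definition}[Local Reference Independence]
Let $AF\preceq_N AF'$ and $E\subseteq AR$. A \emph{trigger} is a new argument that attacks $E$. A semantics $\sigma$ satisfies \emph{local reference independence} (LRI) if, for all $AF\preceq_N AF'$ and $E\in\sigma(AF)$, there is $E'\in\sigma(AF')$ such that every old argument in $(E\setminus E')\cup(E'\setminus E)$ is reachable in $AF'$ from a trigger that belongs to $E'$.
\end{definition}

\begin{proposition}[Relations between the Principles]\label{prop:relations}
LRI implies WRI, WCM and WRM. On every hereditary class, WRI and WCM together imply WRM.
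\end{proposition}
\begin{proof}
The extension $E'$ provided by LRI contains a trigger or satisfies $E'\cap AR=E$. In both cases it witnesses WRI and WRM. If no trigger exists, it witnesses WCM.

For the second claim, let $E\in\sigma(AF)$ and obtain $G$ from $AF'$ by deleting all triggers. By WCM for $AF\preceq_N G$, some $E''\in\sigma(G)$ contains $E$. By WRI for $G\preceq_N AF'$, some extension of $AF'$ equals $E''$ or contains a trigger.
\end{proof}

\section{Locally Reference Independent Semantics}\label{sec:semantics}
We first study the frameworks on which stable semantics is itself reference independent. We then relax stability around the minimal frameworks on which it is not.

\subsection{Rational Frameworks}
\begin{definition}[Rational Frameworks and Obstructions]\label{def:rational}
A framework is \emph{rational} if stable semantics satisfies WRI on the class of its restrictions. An \emph{obstruction} is a framework that is not rational, but all of whose proper restrictions are.
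\end{definition}
In words, the rational frameworks form the largest hereditary class on which stable semantics satisfies WRI. An odd cycle with no further attacks is an obstruction, and this includes a single self-attacking argument.

\begin{proposition}[Properties of Rational Frameworks]\label{prop:rational}
\leavevmode
\begin{enumerate}
\item Every rational framework has a stable extension.
\item Stable semantics satisfies WRM on the class of rational frameworks.
\item Every obstruction is strongly connected and contains an odd cycle. In particular, all frameworks without odd cycles are rational.
\end{enumerate}
\end{proposition}
\begin{proof}
\leavevmode
\begin{enumerate}
\item Apply WRI to the expansion from the empty framework.
\item Let $AF\preceq_N AF'$ with $AF'$ rational. A stable extension $E$ of $AF$ without new attackers is admissible in $AF'$. By item 1, applied to the reduct of $AF'$ by $E$, and by (F3), it is contained in a stable extension of $AF'$. Hence WCM holds, and Proposition~\ref{prop:relations} gives WRM.
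\item Let $M$ be an obstruction. By minimality, there are $M_0\preceq_N M$ and a stable extension $E$ of $M_0$ such that $E$ is not stable in $M$ and no stable extension of $M$ contains a new argument.

Suppose that $M$ is not strongly connected. Then it has a nonempty proper unattacked set $U$. For $B\subseteq U$, let $M_B$ arise from $M$ by deleting $U\cup B^+$. The stable extensions of $M$ are exactly the sets $B\cup B'$ with $B$ stable in $M\res{U}$ and $B'$ stable in $M_B$. The same decomposition applies to $M_0$. The frameworks $M\res{U}$ and $M_B$ are rational. By item 1, every stable extension of $M\res{U}$ extends to one of $M$, and so contains no new argument. The set $B=E\cap U$ is stable in the old part of $M\res{U}$, so by WRI it is stable in $M\res{U}$. Consequently, no stable extension of $M_B$ contains a new argument. The set $E\setminus U$ is stable in the old part of $M_B$, so by WRI it is stable in $M_B$. Thus $E$ is stable in $M$, a contradiction.

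If $M$ had no odd cycle, every argument would belong to a stable extension by (F1). There would be no new argument, and $E$ would be stable in $M=M_0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{A Family of Semantics}
Our construction has one parameter, which specifies the arguments that an extension may leave undecided.

\begin{definition}[Exemption Operator]
An \emph{exemption operator} assigns to every framework a set $X(AF)\subseteq AR$ such that:
\begin{description}
\item[(X1)] if $AF\preceq_N AF'$, then $X(AF)\subseteq X(AF')$;
\item[(X2)] if $U$ is unattacked, then $X(AF\res{U})=X(AF)\cap U$;
\item[(X3)] if $T\subseteq AR$ and $T\cap X(AF)$ is conflict-free, then $AF\res{T}$ is rational.
\end{description}
\end{definition}

\begin{proposition}[Four Exemption Operators]\label{prop:operators}
The following are exemption operators:
\begin{itemize}
\item $X_{obs}(AF)$, the arguments that lie on an odd cycle of some restriction of $AF$ that is an obstruction;
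\item $X_{odd}(AF)$, the arguments that lie on an odd cycle;
\item $X_{scc}(AF)$, the arguments whose SCC contains an odd cycle;
\item $X_{all}(AF)=AR$.
\end{itemize}
\end{proposition}
\begin{proof}
For each operator, an argument is exempt iff it is exempt in some strongly connected restriction that contains it. For $X_{obs}$, this uses Proposition~\ref{prop:rational}(3). Such a restriction persists in normal expansions, and it lies inside every unattacked set that it meets. This gives (X1) and (X2). If $AF\res{T}$ is not rational, one of its restrictions is an obstruction. An odd cycle of this obstruction lies in $T\cap X_{obs}(AF)$, which is therefore not conflict-free. All four operators contain $X_{obs}$, so (X3) follows.
\end{proof}

\begin{definition}[The Semantics $\rho_X$ and $\rho$]\label{def:rho}
Let $X$ be an exemption operator. A set $E$ belongs to $\rho_X(AF)$ iff it is conflict-free and every argument $a$ that is undecided by $E$ satisfies both of the following conditions:
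\begin{enumerate}
\item[(i)] $a\in X(AF)$;
\item[(ii)] $a$ attacks itself or attacks a member of $E$ in the SCC of $a$.
\end{enumerate}
We write $\rho$ for $\rho_{X_{obs}}$.
\end{definition}

We can now prove the main result. The key step is that, by (X3), the agent's previous extension together with all non-exempt arguments induces a rational framework. The update can be carried out in that framework with stable semantics.

\begin{theorem}[Local Reference Independence of $\rho_X$]\label{thm:main}
For every exemption operator $X$, the semantics $\rho_X$ is universally defined, naive-based and directional, and it satisfies LRI. Hence it satisfies WRI, WCM and WRM. Moreover, every admissible set is contained in a $\rho_X$-extension.
\end{theorem}
\begin{proof}
\leavevmode
\begin{enumerate}
\item \emph{Extensions by components.} Let $S_1,\dots,S_k$ be the SCCs of a framework $AF$ in topological order. For $R\subseteq AR$, a \emph{valid choice} for $R$ is a naive extension of $AF\res{R}$ whose range contains $R\setminus X(AF)$. Valid choices exist: $AF\res{R\setminus X(AF)}$ has a stable extension by (X3) and Proposition~\ref{prop:rational}(1), and we can enlarge it to a naive extension of $AF\res{R}$.

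The arguments of $S_i$ that are undecided by $E$ are those of $[S_i]_E$ that are undecided by $E\cap S_i$. Therefore, $E\in\rho_X(AF)$ iff $E\cap S_i$ is a valid choice for $[S_i]_E$ for every $i$. The set $[S_i]_E$ depends only on $E\cap(S_1\cup\dots\cup S_{i-1})$. So the extensions are obtained by making valid choices in order, and every initial sequence of valid choices can be completed.

It follows that $\rho_X$ is universally defined. Given an unattacked set $U$, we can list its SCCs first. By (X2), they have the same valid choices in $AF$ and in $AF\res{U}$, so $\rho_X$ is directional. It is naive-based by condition (ii).

\item \emph{An observation.} Fix $AF\preceq_N AF'$ and $E\in\rho_X(AF)$. We claim:
\begin{quote}
$(*)$ Let $a$ be old, and let $D$ be a conflict-free set that contains all members of $E$ from which $a$ is reachable in $AF'$. Then $a\in D$ iff $a\in E$.
\end{quote}
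If $a\in E$, this is immediate. If $a\notin E$, then $a$ is attacked by a member of $E$, attacks itself, or attacks a member of $E$ in its own SCC. In each case $D\cup\{a\}$ is not conflict-free.

\item \emph{Construction of $E'$.} Now let $S_1,\dots,S_k$ be the SCCs of $AF'$ in topological order. We make valid choices in order and maintain the following invariant: every processed $S_j$ is reachable from a chosen trigger, or all of $E\cap S_j$ has been chosen.

Let $D$ be the set chosen before $S_i$, and let $R=S_i\setminus D^+$. If $S_i$ is reachable from a trigger in $D$, we make any valid choice for $R$. Assume that it is not. By the invariant,
\begin{equation}\label{eq:kept}
\text{every member of $E\setminus S_i$ from which $S_i$ is reachable belongs to $D$.}
\end{equation}
We have $E\cap S_i\subseteq R$. Indeed, suppose that $p\in D$ attacks $E\cap S_i$. If $p$ is new, it is a trigger from which $S_i$ is reachable, contrary to our assumption. If $p$ is old, then \eqref{eq:kept} and $(*)$ give $p\in E$, although $E$ is conflict-free.

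Put
\[
T=(R\setminus X(AF'))\cup(E\cap S_i).
\]
Since $T\cap X(AF')\subseteq E$, the framework $AF'\res{T}$ is rational by (X3). We show that $E\cap S_i$ is stable in its old part. Let $a\in T\setminus E$ be old. By (X1), $a\notin X(AF)$, so some $e\in E$ attacks $a$. If $e\notin S_i$, then $e\in D$ by \eqref{eq:kept}, which contradicts $a\in R$. Hence $e\in E\cap S_i$.

By Proposition~\ref{prop:rational}(2), $AF'\res{T}$ has a stable extension that contains $E\cap S_i$ or contains a trigger. Enlarge it to a naive extension of $AF'\res{R}$. The range of the result contains $T$, so it is a valid choice, and it maintains the invariant.

\item \emph{Conclusion.} Let $E'\in\rho_X(AF')$ be the resulting extension. Let $a$ be an old argument that is not reachable from a trigger in $E'$. By the invariant, $E'$ contains every member of $E$ from which $a$ is reachable. By $(*)$, $a\in E'$ iff $a\in E$. This proves LRI, and Proposition~\ref{prop:relations} gives the three weak principles.

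Finally, an admissible set $A$ is stable in the restriction to its range, and hence is a $\rho_X$-extension of that restriction. No argument outside the range attacks $A$. By WCM, $A$ is contained in an extension of the whole framework.\qedhere
\end{enumerate}
\end{proof}

\subsection{Optimality}
Let us now show that no reference independent semantics agrees with stable or preferred semantics on a larger hereditary class than $\rho$ does.

\begin{theorem}[Maximal Agreement with Stable and Preferred Semantics]\label{thm:optimal}
Every argument that is undecided by a $\rho$-extension lies on an odd cycle. Moreover, let $\sigma$ be stable or preferred semantics, and let $\mathcal K$ be a hereditary class. The following are equivalent:
\begin{enumerate}
\item[(a)] some semantics that satisfies WRI coincides with $\sigma$ on $\mathcal K$;
\item[(b)] $\sigma$ satisfies WRI on $\mathcal K$;
\item[(c)] $\rho$ coincides with $\sigma$ on $\mathcal K$.
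\end{enumerate}
In particular, $\rho$ coincides with both semantics on all rational frameworks, and hence on all frameworks without odd cycles.
\end{theorem}
\begin{proof}
The first claim holds by the definition of $X_{obs}$. Clearly (a) implies (b), and (c) implies (a) by Theorem~\ref{thm:main}. Assume (b), and let $AF\in\mathcal K$.
\begin{description}
\item[Case 1: stable semantics.] Then $AF$ is rational and $X_{obs}(AF)=\emptyset$. Thus $\rho(AF)$ is the set of stable extensions.
\item[Case 2: preferred semantics.] Let $L$ be the set of self-attacking arguments and $G=AF\res{AR\setminus L}$. Every nonempty restriction of $G$ has a nonempty preferred extension, by WRI for the expansion from one of its arguments. By (F3), a preferred extension of a restriction of $G$ therefore has an empty reduct. So preferred and stable semantics coincide on all restrictions of $G$, and $G$ is rational. It follows that $X_{obs}(AF)=L$, and that $\rho(AF)$ is the set of stable extensions of $G$.

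If $z\in L$ attacks $a\notin L$, then $a$ attacks $z$, because otherwise $AF\res{\{a\}}\preceq_N AF\res{\{a,z\}}$ would violate WRI. Hence $AF$ and $G$ have the same admissible sets. The preferred extensions of $AF$ are thus also the stable extensions of $G$.
\end{description}
For the last claim, note that preferred and stable semantics coincide on rational frameworks by Proposition~\ref{prop:rational}(1) and (F3).
\end{proof}

\begin{example}
On a cycle of length six, $\rho$ returns the two stable extensions, while CF2 also returns the three pairs of opposite arguments. For a rational framework with an odd cycle, take the arguments $1,\dots,5$ with the attacks
\[
1\to2\leftrightarrow3\leftrightarrow4\to5\to1.
\]
Its proper restrictions have no odd cycle, and so are rational. Its stable extensions are $\{1,4\}$ and $\{3,5\}$. Only argument $2$ belongs to neither, and deleting it leaves the stable extensions unchanged. Hence the framework is rational, and $\rho$ returns these two sets. CF2 and SCF2 (see Section~\ref{sec:scc}) return all five naive extensions.
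\end{example}

In the second example of the introduction, $\rho$ returns $\{a,d\}$ and $\{b,d\}$, so the agent may keep $b$. The set $\{b,d\}$ does not contain the grounded extension $\{a,d\}$. The same pair of frameworks, which is used in~\cite{kn} against individual semantics, shows that this is unavoidable.

\begin{proposition}[Weak Reinstatement Cannot Be Added]\label{prop:price}
No universally defined, conflict-free semantics satisfies WRI, WCM and weak reinstatement.
\end{proposition}
\begin{proof}
By weak reinstatement, a framework with a single unattacked argument has a nonempty extension. By WRI, so does the cycle of length three. This extension is a singleton, and we name the arguments so that it is $\{b\}$ and the cycle is $a\to b\to c\to a$. Add an argument $d$ that attacks $c$. By WCM, some extension contains $b$. By weak reinstatement it also contains $a$, so it is not conflict-free.
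\end{proof}
Any two of the three principles are compatible, as $\rho$, CF2 semantics and preferred semantics show.

\section{Reference Independence and SCC-Recursion}\label{sec:scc}
We now determine when the recursion behind CF2 yields WRI. New arguments can merge SCCs, so we first show that the recursion may be started from a coarser partition.

\begin{proposition}[Coarser Partitions]\label{prop:coarse}
Let $\tau=\scc(\beta)$, and fix $AF$ and $E\subseteq AR$. Call $T\subseteq AR$ \emph{good} if $E\cap T\in\tau(AF\res{[T]_E})$. If $T$ is partitioned into nonempty sets $T_1,\dots,T_k$, each a union of SCCs of $AF\res{T}$, then $T$ is good iff all $T_i$ are good.
\end{proposition}
\begin{proof}
We use induction on $|T|$. The claim is trivial for $k\le1$, so let $k\ge2$. Both sides of the equivalence imply $E\cap T\subseteq[T]_E$, so we assume this inclusion. Let $\mathcal C$ be the set of SCCs of $AF\res{[T]_E}$. No member of $E\setminus T$ attacks $[T]_E$. Hence, by the definition of $\tau$, the set $T$ is good iff all $C\in\mathcal C$ are good. This also holds, trivially, if $|\mathcal C|\le1$.

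The set $T_i'=T_i\cap[T]_E$ is a union of members of $\mathcal C$ and is smaller than $T$. By induction, it is good iff these members are good. Furthermore, $E\cap T_i'=E\cap T_i$ and $[T_i']_E=[T_i]_E$, so $T_i'$ is good iff $T_i$ is. Every member of $\mathcal C$ lies in some $T_i'$, and the claim follows.
\end{proof}

\begin{theorem}[Reduction to Strongly Connected Frameworks]\label{thm:scc}
Let $\beta$ be universally defined. Then $\scc(\beta)$ satisfies WRI iff it satisfies WRI for all $AF\preceq_N AF'$ in which $AF'$ is strongly connected.
\end{theorem}
\begin{proof}
Necessity is clear. Let $\tau=\scc(\beta)$. By induction on the number of arguments, $\tau$ is universally defined, and choices made for an initial segment of the SCCs in topological order can always be completed to an extension.

We prove sufficiency by induction on $|AR'|$. We may assume that $AF'$ has SCCs $S_1,\dots,S_k$, in topological order, with $k\ge2$, and that none of its extensions contains a new argument. Let $E\in\tau(AF)$ and $G_i=AF'\res{[S_i]_E}$. We show that $E\cap S_i\in\tau(G_i)$ for $i=1,\dots,k$ in turn, which gives $E\in\tau(AF')$.

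Each set $S_i\cap AR$ is a union of SCCs of $AF$. By Proposition~\ref{prop:coarse}, $E\cap S_i$ is a $\tau$-extension of the old part of $G_i$. By the earlier steps, every extension of $G_i$, together with $E\cap(S_1\cup\dots\cup S_{i-1})$, can be completed to an extension of $AF'$. So no extension of $G_i$ contains a new argument. Since $G_i$ is smaller than $AF'$, the induction hypothesis gives $E\cap S_i\in\tau(G_i)$.
\end{proof}

SCF2 semantics~\cite{scf2} can be described as follows. Let $X_{scf}(AF)$ consist of the arguments that lie on an odd cycle or have an attacker on one. Let $\beta$ return the maximal sets among the conflict-free sets that leave only arguments of $X_{scf}(AF)$ undecided. SCF2 deletes the self-attacking arguments and then applies $\scc(\beta)$.

\begin{corollary}
For every exemption operator $X$, the semantics $\scc(\rho_X)$ satisfies WRI. CF2 and SCF2 semantics satisfy WRI.
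\end{corollary}
\begin{proof}
We first show $\scc(\rho_X)(AF)\subseteq\rho_X(AF)$ by induction on $|AR|$. Let $AF$ have several SCCs, and let $E\in\scc(\rho_X)(AF)$. For each SCC $S$, we have $E\cap S\in\rho_X(AF\res{[S]_E})$ by induction. Thus $E$ is conflict-free. An argument of $S$ that is undecided by $E$ lies in $[S]_E$ and satisfies conditions (i) and (ii) of Definition~\ref{def:rho} in $AF\res{[S]_E}$. Both conditions carry over to $AF$, the first by (X1).

On strongly connected frameworks, the two semantics are equal. Theorem~\ref{thm:main} therefore supplies the condition of Theorem~\ref{thm:scc}.

On strongly connected frameworks, $\rho_X$ returns the naive extensions that leave only arguments of $X(AF)$ undecided. Hence CF2 is $\scc(\rho_{X_{all}})$. The operator $X_{scf}$ satisfies (X1) and (X2) directly, and (X3) because it contains $X_{odd}$. So SCF2 is $\scc(\rho_{X_{scf}})$, applied after deleting the self-attacking arguments. This deletion maps normal expansions to normal expansions, and so preserves WRI.
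\end{proof}

\section{Cycles and Reference Independence}\label{sec:cycles}
An agent that keeps one of the classical semantics can restrict the permitted expansions instead. The \emph{rational man's expansions} of~\cite{kn} are the normal expansions in which no new argument is reachable from a cycle. This class is closed under deleting arguments and attacks. Let us determine the largest class with this closure property that guarantees WRI.

\begin{definition}[Robust Expansion]
$AF\preceq_N AF'$ is \emph{robust} for $\sigma$ if $\sigma$ satisfies WRI for $H\preceq_N H'$ whenever $H'$ is a subgraph of $AF'$, not necessarily induced or proper, and $H$ is the old part of $H'$.
\end{definition}

\begin{definition}[Lassos and Even Approaches]
A \emph{lasso} consists of a cycle and a path, possibly of length zero, that starts on the cycle and is otherwise disjoint from it. It is \emph{odd} if its cycle is odd. An \emph{even approach} from a set $N$ is a path of even length, possibly zero, that meets $N$ exactly in its first argument and meets some odd cycle exactly in its last argument. An \emph{entering attack} of a normal expansion is an attack from a new argument to an old one.
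\end{definition}

\begin{theorem}[Characterization of Robust Expansions]\label{thm:cycles}
A normal expansion $AF\preceq_N AF'$ is robust
\begin{enumerate}
\item for grounded semantics, and likewise for ideal semantics, iff no entering attack lies on a lasso of $AF'$;
\item for preferred semantics iff no entering attack lies on an odd lasso of $AF'$;
\item for stable semantics iff $AF'$ has no even approach from the set of new arguments.
\end{enumerate}
\end{theorem}
The next two subsections provide the tools for items 2 and 3.

\subsection{Odd Lassos}
For an attack $(y,e)$ with $y\ne e$, let $AF_{y,e}$ arise from $AF$ by deleting all other attacks on $e$.

\begin{proposition}[Attacks on Odd Lassos]\label{prop:lasso}
\leavevmode
\begin{enumerate}
\item An attack $(y,e)$ with $y\neq e$ lies on an odd lasso iff, in $AF_{y,e}$, the argument $y$ is reachable from an odd cycle.
\item If a cycle $C$ contains two distinct attacks that lie on no odd lasso, then $C$ is not reachable from an odd cycle.
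\end{enumerate}
\end{proposition}
\begin{proof}
\leavevmode
\begin{enumerate}
\item Within a lasso, each argument has exactly one attacker. So a lasso that contains $(y,e)$ survives in $AF_{y,e}$. Conversely, let $y$ be reachable from an odd cycle $D$ in $AF_{y,e}$. If $e$ lies on $D$, then $D$ contains $(y,e)$. Otherwise, take a shortest path from $D$ to $y$. It avoids $e$, whose only attacker is $y$. Appending $(y,e)$ gives an odd lasso.
\item Let the attacks be $(y_1,e_1)$ and $(y_2,e_2)$, so that $e_1\ne e_2$, and put $G_i=AF_{y_i,e_i}$. The cycle $C$ is even and lies in both $G_1$ and $G_2$. Suppose that $C$ is reachable in $AF$ from an odd cycle $D$.

If $D$ contains at most one of $e_1,e_2$, take a shortest path from $D$ to $\{e_1,e_2\}$, ending in $e_2$, say. Both $D$ and this path avoid $e_1$, so they lie in $G_1$. Continuing along $C$ reaches $y_1$, contrary to item 1.

If $D$ contains both, follow $D$ from $e_1$ to $e_2$ and then $C$ back to $e_1$. This closed walk lies in $G_1$ and passes through $y_1$. By (F1) and item 1, it is even. Symmetrically, following $D$ from $e_2$ to $e_1$ and $C$ back to $e_2$ gives an even closed walk. But the two lengths add up to $|C|+|D|$, which is odd.\qedhere
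\end{enumerate}
\end{proof}

\begin{proposition}[Defending a Set or Accepting an Attacker]\label{prop:defend}
Let $E$ be conflict-free in $AF$, and let $Y$ be the set of attackers of $E$ that are not in $E^+$. Call the attacks from $Y$ to $E$ \emph{open}. If no open attack lies on an odd lasso, then some admissible set contains $E$ or meets $Y$.
\end{proposition}
\begin{proof}
We use induction on $|AR|$. Assume that no admissible set meets $Y$.
\begin{enumerate}
\item Suppose that there is a nonempty admissible set $A$ such that $E\cup A$ is conflict-free. Then $E\setminus A$ lies in $AF^A$, and every open attack on it in $AF^A$ is an open attack on $E$ in $AF$. By induction, some admissible set $B$ of $AF^A$ contains $E\setminus A$ or meets $Y$. By (F3), $A\cup B$ is as required. From now on, assume that there is no such $A$.

\item We claim that every unattacked SCC $S$ contains an odd cycle. Otherwise, by (F1), each argument of $S$ belongs to an admissible subset of $S$, so $S\cap Y=\emptyset$. If $E\cap S\neq\emptyset$, then $E\cap S$ is admissible. If $E\cap S=\emptyset$, then $E$ does not attack $S$, and hence $S$ does not attack $E$. Both cases give a set $A$ as in step 1.

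Thus every argument is reachable from an odd cycle. By Proposition~\ref{prop:lasso}(2), no cycle contains two open attacks.

\item The set $Y$ lies in $AF^E$. Let $V$ be the set of arguments from which $Y$ is reachable within $AF^E$. Then $AF\res{V}$ has no odd cycle: such a cycle, a shortest path from it to $Y$ within $V$, and an open attack would form an odd lasso. By (F2), $AF\res{V}$ has a stable extension $K$. Put $P=E\cup K$. All attackers of $P$ lie in $E^+\cup V$, and hence in $P\cup P^+$. Call an attack \emph{internal} if both its ends are in $P$. Every internal attack goes from $K$ to $E$ and is open. If there is none, then $P$ is admissible and we are done.

\item Suppose that there is an internal attack. Let $W$ be the graph on $P\cup P^+$ formed by the attacks with at least one end in $P$. Its non-internal attacks run between $P$ and its complement. So the length of a cycle of $W$ has the parity of its number of internal attacks. By step 2, a cycle of $W$ with an internal attack has exactly one. It would be an odd lasso with an open attack, so there is no such cycle.

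Order the SCCs of $W$ topologically, and choose an internal attack $(y,e)$ with $y$ in the earliest possible SCC. Let $A$ be the set of members of $P$ from which $y$ is reachable in $W$. No internal attack ends in $A$, since its source would lie in a strictly earlier SCC than $y$. Hence $A$ is conflict-free, and each attacker of $A$ lies in $P^+\setminus P$. It is attacked by a member of $P$, and this member belongs to $A$. So $A$ is admissible and contains $y\in Y$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection{Even Approaches}
Call a triple $(AF,E,N)$ \emph{suitable} if $E$ is conflict-free, $N\subseteq AR\setminus E$ contains all arguments undecided by $E$, and there is no even approach from $N$. Call a set $A$ \emph{anchored} if every $a\in A\setminus E$ is the end of a walk
\[
a_0\to e_1\to a_1\to\dots\to e_m\to a_m=a \qquad (m\ge0)
\]
with $a_0\in N$, all $a_j\in A\setminus E$ and all $e_j\in E$. Since $A\setminus E$ and $E$ are disjoint, such a walk can be shortened to a path of the same form.

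\begin{proposition}[Anchored Stable Extensions]\label{prop:anchored}
If $(AF,E,N)$ is suitable, then $AF$ has an anchored stable extension.
\end{proposition}
\begin{proof}
\leavevmode
\begin{enumerate}
\item \emph{Reduction.} Let $A$ be conflict-free and anchored. Let $E_A$ be the part of $E$ in $AF^A$. Let $N_A$ consist of the arguments of $AF^A$ that are in $N$ or are undecided by $E_A$. We show that $(AF^A,E_A,N_A)$ is suitable, and that $A\cup B$ is anchored whenever $B$ is anchored for this triple.

Let $v\in N_A\setminus N$. Then $v\notin E$, and $v$ is attacked by some $e\in E\setminus E_A$. As $v\notin A^+$, we have $e\notin A$. So $e$ is attacked by some $a\in A$, and $a\notin E$. Extend the anchoring walk of $a$ by $e$ and $v$. Placing the result in front of an anchoring walk that starts in $v$ proves the claim about $A\cup B$.

Now shorten the walk ending in $v$ to a path, and start it at its last member of $N$. This path has even length because $N\cap E=\emptyset$, and only its last argument lies in $AF^A$. An even approach from $N_A$ in $AF^A$ that starts in $v$ would therefore extend to an even approach from $N$ in $AF$. One that starts in $N$ is already such an approach. So the triple is suitable.

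\item \emph{Induction on $|AR|$.} If $N=\emptyset$, then $E$ is stable and anchored. Otherwise, choose $y\in N$. It lies on no odd cycle, since there is no even approach of length zero. Thus $\{y\}$ is conflict-free and anchored. By step 1 and induction, $AF^{\{y\}}$ has a stable extension $K$ such that $P=K\cup\{y\}$ is anchored. The range of $P$ is $AR$, and every attack within $P$ ends in $y$. If there is no such attack, we are done.

Otherwise, let $q\in K$ attack $y$. Let $A$ be the set of members of $P$ that have a walk to $q$ alternating between $P$ and $AR\setminus P$. Then $q\in A$. Also $y\notin A$, since an alternating path from $y$ to $q$ would form an odd cycle with $(q,y)$. Hence no member of $P$ attacks $A$. Every attacker of $A$ is thus attacked by a member of $P$, and this member belongs to $A$. So $A$ is admissible.

Consider an anchoring walk in $P$ that ends in $A$. Its arguments $e_j$ are attacked by $P$ and differ from $y$, so they lie outside $P$. Its arguments $a_j$ therefore belong to $A$, and $A$ is anchored. By step 1 and induction, $AF^A$ has a stable extension $B$ such that $A\cup B$ is anchored. By (F3), $A\cup B$ is stable.\qedhere
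\end{enumerate}
\end{proof}

\subsection{Proof of the Characterization}
\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Each of the three graph conditions passes to subgraphs. For sufficiency, it is thus enough to prove WRI for $AF\preceq_N AF'$ itself.
\begin{enumerate}
\item \emph{Necessity in items 1 and 2.} Let $H'$ be a lasso with an entering attack $(n,e)$, and let $H$ be its old part. In $H$, the argument $e$ has no attacker, so all complete extensions are nonempty. In $H'$, every argument has exactly one attacker, so the grounded extension is empty. If the lasso is even, it has two disjoint stable extensions, and the ideal extension is empty. If it is odd, only the empty set is admissible: a nonempty admissible set contains the attacker of the attacker of each member, and hence the whole cycle. In each case, the relevant semantics returns only $\emptyset$ for $H'$, and WRI fails.

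\item \emph{Sufficiency in item 1.} Let $U$ be the set of arguments of $AF'$ that are not reachable from a cycle. The source $n$ of every entering attack $(n,e)$ lies in $U$. Otherwise, we could follow attacks backwards from $e$ through $n$, staying outside $U$, until an argument repeats. This would give a lasso containing $(n,e)$.

The set $U$ is unattacked and induces an acyclic framework. Let $K$ be the stable extension of that framework. By (F4), every complete extension of $AF'$ contains $K$. If $K$ contains a new argument, WRI holds. Otherwise, $K$ attacks the source of every entering attack. Let $G$ arise from $AF'$ by deleting all entering attacks. The set $K$ is also stable in $G\res{U}$, so every complete extension of $G$ contains it. A superset of $K$ is conflict-free in $G$ iff it is conflict-free in $AF'$, and it then defends the same arguments in both. Hence $G$ and $AF'$ have the same complete extensions, and so the same grounded and ideal extensions.

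In $G$, the set $AR$ is unattacked and $G\res{AR}=AF$. By directionality, the extension $E'$ of $AF'$ and the extension $E$ of $AF$ satisfy $E'\cap AR=E$. This implies WRI.

\item \emph{Sufficiency in item 2.} Let $E$ be preferred in $AF$. All open attacks on $E$ in $AF'$ are entering attacks. By Proposition~\ref{prop:defend}, some preferred extension $E'$ of $AF'$ contains $E$ or a new argument. If it contains no new argument, it is admissible in $AF$, and $E'=E$ by the maximality of $E$.

\item \emph{Necessity in item 3.} If an odd cycle contains a new argument, let $H'$ be this cycle. It has no stable extension, while its old part is acyclic and has one. Otherwise, let $H'$ consist of an even approach $v_0,\dots,v_{2m}$, with $m\ge1$, and its odd cycle. Only $v_0$ is new. A stable extension of $H'$ would contain $v_0,v_2,\dots,v_{2m-2}$ and omit $v_{2m-1}$. It would thus restrict to a stable extension of the odd cycle, which is impossible. In the old part, $\{v_1,v_3,\dots,v_{2m-1}\}$ is admissible and has an acyclic reduct, so a stable extension exists. In both cases, WRI fails.

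\item \emph{Sufficiency in item 3.} Let $E$ be stable in $AF$. The triple $(AF',E,AR'\setminus AR)$ is suitable, so $AF'$ has an anchored stable extension $E'$ by Proposition~\ref{prop:anchored}. If $E'$ contains no new argument, then $E'\subseteq E$ because it is anchored. Since $E'$ is stable and $E$ is conflict-free, $E'=E$.\qedhere
\end{enumerate}
\end{proof}

The conditions in items 1 and 2 can be tested in polynomial time. For item 1, one checks that no source of an entering attack is reachable from a cycle. For item 2, one uses Proposition~\ref{prop:lasso}(1) and tests SCCs for bipartiteness.

\begin{example}
An agent has accepted $e$ in the framework $(\{e\},\emptyset)$, and an adviser proposes an expansion. If the adviser adds a cycle of new arguments that $e$ attacks and that does not attack $e$, the proposal is not a rational man's expansion, but it is robust for grounded, ideal and preferred semantics. If the adviser instead adds an argument $n$ with $n\leftrightarrow e$, the proposal is robust for preferred and stable semantics, but not for grounded or ideal semantics. Closing a cycle of length three through $e$ is robust for none of the four.
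\end{example}

\section{Related Work}\label{sec:related}
The three weak principles, the positive results for naive and CF2 semantics, and the rational man's expansions are due to Kampik and Nieves~\cite{kn}. WRI is an analogue of Aizerman's condition in choice theory~\cite{moulin}. Kampik, Nieves and Gabbay~\cite{kng} ensure reference independence and cautious monotony in a sequence of frameworks by reducing or expanding the frameworks, or by selecting extensions. The last approach requires a semantics that satisfies the corresponding weak principle. Theorem~\ref{thm:main} supplies directional semantics that satisfy both.

Our construction draws on two earlier ideas. Cramer and van der Torre~\cite{scf2} proposed confining undecided arguments to odd cycles and the arguments they attack, and designed SCF2 to do so. Andrews and San Mauro~\cite{as} introduced cf1.5 semantics for infinite frameworks; it evaluates each SCC once instead of recursively. On finite frameworks, cf1.5 is $\rho_{X_{all}}$ by step 1 of the proof of Theorem~\ref{thm:main}, so that theorem also applies to it.

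Cramer and van der Torre also prove that deleting an argument attacked by all SCF2 extensions leaves these extensions unchanged. This property is close to WRI, and their proof compares SCC decompositions as Proposition~\ref{prop:coarse} does. That proposition is also related to the non-recursive description of CF2 by Gaggl and Woltran~\cite{gw}.

Up to the direction of the arcs, stable and admissible sets are the kernels and semikernels of graph theory. Removing a semikernel and continuing by induction, and deriving odd cycles from alternating paths, are established techniques in that field~\cite{gn}. We use both in Section~\ref{sec:cycles}. For $E=\emptyset$ and $N=AR$, Proposition~\ref{prop:anchored} is Richardson's theorem~\cite{richardson}.

\section{Conclusion and Future Work}\label{sec:conclusion}
On finite frameworks, reference independence, cautious monotony and rational monotony, in their weak forms, are jointly compatible with directionality. Requiring all three, even in the local form, costs no more agreement with stable or preferred semantics on hereditary classes than requiring weak reference independence alone. The following questions remain open.
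\begin{itemize}
\item \textbf{Recognizing obstructions.} We have not determined the complexity of computing $X_{obs}$. The semantics $\rho_{X_{scc}}$ is an explicit alternative: it satisfies Theorem~\ref{thm:main}, equals stable semantics on frameworks without odd cycles, and its extensions can be verified in polynomial time.
\item \textbf{Robust expansions for further semantics.} Theorem~\ref{thm:cycles} does not cover complete, semi-stable, eager, stage or stage2 semantics. Complete semantics differs from preferred semantics in this respect. Take the attacks $a\leftrightarrow b$, $a\to n$, $b\to n$ and $n\to e$, with $n$ as the only new argument. There is no odd cycle, yet the complete extension $\{e\}$ is lost and no complete extension contains $n$.
\end{itemize}

\end{document}
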